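# Auxiliary Learning with Sparse Attributes and its Square-Root Law

Claude

*Autonomous unpublished manuscript*

*Abstract:* High-dimensional regression often has fewer observations than relevant features. We ask how far $K$ auxiliary tasks, observed on the same subjects, can replace the missing observations. Every task is assumed to be a linear combination of $d$ unknown attributes, each depending on $r$ of the $p\ge rd$ features. In the Gaussian linear model, a primary task that loads equally on all attributes needs about $s=rd$ observations on its own. Suppose that $K\le d^2$ and $r\gtrsim K^{3/2}+\log^2 s$. We prove that, up to logarithmic factors, $s/\sqrt K$ observations are necessary for every design of $K$ linear auxiliary tasks with loadings of norm at most one. The same number is sufficient for a random design, even when the loadings are unknown and the coefficient matrix has full rank. For $K\le d$ it is attained by the global minimizer of a loss that gives the primary task the weight $\sqrt K$, whereas equal weights can lose the whole gain. Upper bounds are also obtained for strongly convex losses and for finite classes of nonlinear attributes.

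## 1. INTRODUCTION

Many regression problems involve more relevant features than observations. New observations are expensive, but it is often cheap to attach further labels to those at hand. Auxiliary learning uses such labels to improve one primary task, usually by minimizing a weighted sum of losses (Liebel and Körner, 2018). How many observations are $K$ auxiliary tasks worth? How should the tasks be designed, and how should they be weighted?

Yan et al. (2025) gave a statistical account of auxiliary learning in linear regression with $N$ observations and $p$ features. When the coefficient matrix is rank deficient, they reduce the variance by combining the least squares estimators of all tasks. Their theory requires $p/N\to0$ and gives no gain at full rank. They leave general losses and the design of auxiliary tasks open. Liu et al. (2026) and Milanesio et al. (2026) compute errors and optimal task weights for particular training procedures.

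Related work in high dimensions falls into two streams. The first concerns responses with common covariates, under joint sparsity and possibly low rank (Obozinski et al., 2011; Bunea et al., 2012). These assumptions alone do not identify the coefficients once the active features outnumber the observations. Below that sample size, Sharan et al. (2019) prove uniqueness of a factorization with random sparse factors and loadings of full row rank. Dasarathy et al. (2015) recover a sparse matrix from a two-sided sketch by known matrices. Both exact recovery results concern noiseless data.

The second stream gives each task its own sample and learns a shared representation (Tripuraneni et al., 2020; Du et al., 2021; Cai et al., 2026). For a worst-case target, these bounds need at least as many tasks as representation coordinates. Closest to us, Lin et al. (2024) study a target near a linear combination of $K$ sparse sources. Their upper bound is linear in $K$, as is a lower bound that they state for separate samples.

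In this work the tasks share their observations and are linear combinations of $d$ sparse attributes. The model is suggested by the application in Yan et al. (2025), where a product is recognized through simple attributes such as cap color and label shape. With $r$ features per attribute and $s=rd$, we obtain the following results, up to logarithmic factors.

1. Under sub-Gaussian conditions, $K\le d^2$ randomly designed tasks reduce the required sample size from $s$ to $s/\sqrt K$, provided $r\ge K^{3/2}$. Every task may use all $s$ features, and neither the attributes nor the loadings need be known (Theorems 1 and 2).
2. In the Gaussian model with $p\ge s$, $K\le d^2$, $r\gtrsim\log^2s$ and equal primary loadings, no linear auxiliary tasks with loadings of norm at most one can do better (Theorem 3).
3. For $K\le d$ and $r\ge K^{3/2}$, a primary weight $\lambda\in[1,K]$ gives squared error at most $(1/\lambda+\lambda/K)s/N$ under the random design, whenever this quantity is small. Examples with $K=d$ and orthogonal covariates show that both terms occur (Theorem 4).
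4. A square-root gain also holds for any finite class of bounded nonlinear attributes and any Lipschitz primary loss, if each attribute has its own auxiliary label (Theorem 5).

Section 2 presents the estimators and their rates. Section 3 treats the design and weighting of the tasks. Section 4 gives the nonlinear extension, and Section 5 concludes. The proofs are in the appendices.

## 2. THE ESTIMATION THEORY

### 2.1 The Model Setup

Let $(X_i,Y_i^{(0)},\dots,Y_i^{(K)})$, $1\le i\le N$, be independent and identically distributed, with $X_i\in\mathbb R^p$ and $K\ge1$. Task $k$ has coefficient $\beta^{(k)}$, and task $0$ is primary. We assume
$$B=(\beta^{(0)},\dots,\beta^{(K)})=SA,\qquad S\in\mathcal S,\quad A=(a_0,\dots,a_K)\in\mathbb R^{d\times(K+1)}.$$
Here $\mathcal S$ is the set of $p\times d$ matrices whose columns have at most $r$ nonzero entries and norm at most one. The coordinates of $S^\top X_i$ are the *attributes*, and $a_k$ holds the *loadings* of task $k$. The supports of the attributes may overlap in any way, and no minimal signal strength is assumed.

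Let $X$ and $Y$ be the matrices of covariates and responses. In the *Gaussian model*, $Y=XB+\mathcal E$, and all entries of $X$ and $\mathcal E$ are independent standard normal. We write $\|\cdot\|$ for the Euclidean norm and $e_0$ for the first coordinate vector of $\mathbb R^{K+1}$. Put
$$s=rd,\qquad L=\log(3NpdK).$$

### 2.2 A Weighted Estimator

We first need a measure of the quality of the tasks. Fix a constant $\tau\ge1$. For $1\le m\le d$, call $A$ *$m$-spread* if $\|A\|_{\rm op}\le\tau$ and
$$\|A^\top v\|^2\ge\frac md\|v\|^2\quad\text{for all }v\in\mathbb R^d\text{ with at most }m\text{ nonzero entries}.$$
Thus a change in a few attributes must be visible in the tasks. The number $m$ acts as the effective number of tasks.

For example, if each attribute has its own task, then $A=(a_0,I_d)$ and $m=d=K$, provided $1+\|a_0\|^2\le\tau^2$. If $K\le d$ and the loadings are random signs $\pm d^{-1/2}$, then $m\gtrsim K/\log(ed)$; see Section 3.1. In the second example $B$ typically has full column rank.

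Let $\ell_k(y,t)$ be the loss for task $k$, and let $\mathcal A$ be a set of candidate loading matrices. Given a weight $\lambda\ge1$, let $(\widehat S,\widehat A)$ minimize
$$\sum_{i=1}^N\Big\{\lambda\,\ell_0(Y_i^{(0)},X_i^\top S'a_0')+\sum_{k=1}^K\ell_k(Y_i^{(k)},X_i^\top S'a_k')\Big\}\tag{2.1}$$
over $S'\in\mathcal S$ and $A'\in\mathcal A$. Write $\widehat B=\widehat S\widehat A$ and $\widehat\beta_\lambda=\widehat Be_0$.

### 2.3 Convergence Rate

We use the following conditions.

**(C1)** (Covariates) $X_i=\Sigma_{xx}^{1/2}Z_i$, where the eigenvalues of $\Sigma_{xx}$ lie in $[1/\tau,\tau]$. The coordinates of $Z_i$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\tau$.

**(C2)** (Losses) Each $\ell_k(y,\cdot)$ is differentiable and 1-strongly convex. Let $\varepsilon_i$ be the vector with coordinates $-\partial_t\ell_k(Y_i^{(k)},X_i^\top\beta^{(k)})$. For some $\sigma\ge1$ and all $u$, we have $E\{\exp(u^\top\varepsilon_i)\mid X_i\}\le\exp(\sigma^2\|u\|^2/2)$.

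**(C3)** (Loadings) $\mathcal A$ is a compact set of $m$-spread matrices that contains $A$.

For the squared loss $(y-t)^2/2$, the vector $\varepsilon_i$ is the usual noise, which may be correlated across tasks. In (C3) we may take the set of all $m$-spread matrices, so $A$ need not be known. Throughout, $c$ and $C$ are positive constants that depend only on $\tau$.

**Theorem 1.** *Assume (C1)–(C3). Let $1\le\lambda\le K+1$ and*
$$h=\frac s\lambda+\frac{\lambda s}m+dK.$$
*If $N\ge ChL$, then with probability at least $1-1/N$,*
$$\|\widehat\beta_\lambda-\beta^{(0)}\|^2+\frac1\lambda\|\widehat B-B\|_F^2\le\frac{C\sigma^2hL}N.$$

The proof is in Appendix A. The choice $\lambda=\sqrt m$ gives $h=2s/\sqrt m+dK$, where $dK$ is the price of the unknown loadings. Hence $\beta^{(0)}$ can be estimated from far fewer observations than it has nonzero coordinates.

**Remark 1.** Logistic regression is covered at a subpolynomial cost. Suppose the labels are conditionally independent given $X_i$, and $\|\beta^{(k)}\|\le\tau$ for all $k$. With probability at least $1-1/N$, all true linear predictors lie in $[-T,T]$, where $T=C\sqrt L$. Add $(|t|-T)_+^2/2$ to the logistic loss and multiply by $4e^T$. The new loss is 1-strongly convex, and on that event its scores are $4e^T$ times the logistic residuals. The proof then applies with $\sigma=4e^T$.

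**Remark 2.** When $A=(a_0,I_K)$ is known and $\|a_0\|\le1$, the rate can be assembled from known results. Lasso estimates of the attributes determine $\beta^{(0)}$ up to an $\ell_1$ error of order $r\sqrt{KL/N}$. This error can then be estimated from the primary labels, as in Li et al. (2022). That route is closed for general $A$, since no observed task is then simpler than the primary one.

### 2.4 More Tasks than Attributes

If $K\ge d$, then $B$ is rank deficient, as in Yan et al. (2025). Let
$$\mathcal P=\min\{\|w\|^2:Bw=\beta^{(0)}\}.$$
Under their condition on the noise covariance, $\mathcal P$ has the order of their optimal variance factor. Their oracle has squared error of order $\mathcal Pp/N$ and needs $N>p$.

To retain the factor $\mathcal P$ in high dimensions, split the sample into halves. On the first half, define for unit vectors $u$
$$\mathcal L_u(B')=\|Y-XB'\|_F^2+\sqrt d\,\|(Y-XB')u\|^2,\qquad\Psi(B')=\max_{u,B''}\{\mathcal L_u(B')-\mathcal L_u(B'')\}.$$
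Here $B'$ and $B''$ range over $\{S'A':S'\in\mathcal S,A'\in\mathcal A\}$. Let $\widetilde B$ minimize $\Psi$, which is a minimax regret criterion (Agarwal and Zhang, 2022). On the second half, regress $Y_i^{(0)}$ on $\widetilde B^\top X_i$ by least squares, and call the coefficient $\widetilde w$.

**Theorem 2.** *Assume (C1), and (C2) with the squared loss. Let $\mathcal A\ni A$ be a compact set of matrices of rank $d$ and condition number at most $\tau$. Put $D=(r+K)L$ and $\epsilon_N=\sqrt d\,D/N$. If $N\ge CD$, then with probability at least $1-1/N$,*
$$\|\widetilde B-B\|_{\rm op}^2\le C\sigma^2(\epsilon_N+\epsilon_N^2),\qquad\|\widetilde B\widetilde w-\beta^{(0)}\|^2\le C\sigma^2\Big\{\mathcal P(\epsilon_N+\epsilon_N^2)+\frac{dL}N\Big\}.$$

The proof is in Appendix B. For $K\le r$ and $\epsilon_N\le1$, the dimension $p$ in the oracle rate is replaced by $r\sqrt d\,L$, although $\beta^{(0)}$ may have $rd$ nonzero coordinates.

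## 3. THE DESIGN AND WEIGHTING OF AUXILIARY TASKS

### 3.1 The Design of Auxiliary Tasks

One might hope to beat the square root by choosing the auxiliary loadings well. The next theorem rules this out for every choice, including independent repetitions of the primary label.

**Theorem 3.** *Consider the Gaussian model with $p\ge s$, $K\le d^2$ and $r\ge C\log^2(es)$. Let $a_0$ have entries $\pm d^{-1/2}$, and let $a_1,\dots,a_K$ be arbitrary vectors of norm at most one. Put*
$$\rho_0=\frac s{N\sqrt K\log^3(es)}.$$
*For every estimator $\check\beta$, which may depend on $A$, there is an $S\in\mathcal S$ with $\|\beta^{(0)}\|\le1$ such that, with probability at least $1/2$,*
$$\|\check\beta-\beta^{(0)}\|^2\ge c\min\Big\{1,\ \frac{\rho_0}{\|A\|_{\rm op}}+\rho_0^2\Big\}.$$

The proof is in Appendix C. Taking $K=1$ and $a_1=0$ shows that the primary task alone needs about $s$ observations. Together, the three theorems give the square-root law.

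**Corollary 1.** *Assume the conditions of Theorem 3 and $r\ge K^{3/2}$. Put $\rho=s/(N\sqrt K)$.*

*(i) If $\rho\ge\log^3(es)$, then under every design the worst-case squared error of every estimator is at least $c$ with probability at least $1/2$.*

*(ii) Draw the entries of $a_1,\dots,a_K$ independently and uniformly from $\{\pm d^{-1/2}\}$. With probability at least $0.99$, the design has the following property. If $\rho\le c/L^2$, an estimator that does not know $A$ has squared error at most*
$$CL^2\big(\rho\min\{1,\sqrt{d/K}\}+\rho^2\big)$$
*with probability at least $1-1/N$, for every $S\in\mathcal S$. This rate is minimax for the design, up to logarithmic factors.*

*Proof.* Part (i) is contained in Theorem 3. For (ii), we use standard bounds on the singular values and restricted isometry constants of sign matrices (Vershynin, 2018, Theorems 4.6.1 and 10.5.11). For a large constant $C_0$, they give the following with probability at least $0.99$.

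If $K\le C_0d$, then $A$ is $m$-spread with $m=\max\{1,cK/\log(ed)\}$ and an absolute constant $\tau$. When $m=1$, the lower inequality in the definition already follows from the form of $a_0$. Apply Theorem 1 with $\lambda=\sqrt K$, for which $h\le CsL/\sqrt K$.

If $K>C_0d$, the singular values of $A$ lie between $\sqrt{K/d}/2$ and $3\sqrt{K/d}$. Hence $\mathcal P\le\|A^+a_0\|^2\le4d/K$. Apply Theorem 2, in which $D\le2rL$.

In both cases $\|A\|_{\rm op}\le C\max\{1,\sqrt{K/d}\}$, so Theorem 3 gives the matching lower bound. ∎

Random auxiliary tasks thus attain the smallest possible sample size, up to logarithmic factors. The result also separates auxiliary learning from multi-task learning. For $K\le d$ in (ii), Theorem 1 bounds the squared error averaged over all tasks by $CL^2s/(NK)$. The average task gains a factor $K$, while a designated task can be guaranteed only $\sqrt K$.

### 3.2 The Choice of the Weight

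The bound in Theorem 1 is U-shaped in $\lambda$. We show that both branches occur, using a fixed design with $X^\top X=NI_p$. Theorem 1 holds for such a design too, since Step 3 of its proof becomes trivial and the sums in Step 4 become sub-Gaussian.

**Theorem 4.** *Let $K=d\ge C$, $A=(K^{-1/2}\mathbf 1,I_K)$ and $\mathcal A=\{A\}$. Assume independent standard normal noise, the squared loss, $X^\top X=NI_p$ and $N\ge CpK$. Suppose that either*

*(a) $1\le\lambda\le\sqrt K$ and $p\ge s^C$, or*

*(b) $C\sqrt{K\log K}\le\lambda\le K$ and $p=r\lfloor\lambda\rfloor$.*

*Then there is an $S\in\mathcal S$ such that, with probability at least $1/2$,*
$$\|\widehat\beta_\lambda-\beta^{(0)}\|^2\ge c\Big(\frac1\lambda+\frac\lambda K\Big)\frac sN.$$

The proof is in Appendix D. Equal weights, which here give the maximum likelihood estimator, can have the single-task error $s/N$. They miss many weak signals whose effects on the primary task add up. Giving the primary task half of the total weight can also have error $s/N$, because the attributes are then used to fit its noise.

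## 4. AN EXTENSION: NONLINEAR ATTRIBUTES

Now let $X_i$ have any distribution. Let $\mathcal F$ be a finite class of functions with values in $[-1,1]$, such as a class of neural networks with quantized parameters. Suppose that
$$Y_i^{(k)}\in[-1,1],\qquad g_k=E(Y_i^{(k)}\mid X_i=\cdot)\in\mathcal F,\qquad1\le k\le K.$$
No model is assumed for the primary label or for the dependence between labels. Let $\ell(y,\cdot)$ be 1-Lipschitz, with $\ell(Y_i^{(0)},0)$ integrable. For $f\in\mathcal F^K$, define $R(w,f)=E\,\ell(Y_i^{(0)},w^\top f(X_i))$, and let $\widehat R$ be its empirical version. Let $(\widehat w,\widehat f)$ minimize
$$\lambda\widehat R(w,f)+\frac1N\sum_{i=1}^N\sum_{k=1}^K\{Y_i^{(k)}-f_k(X_i)\}^2\qquad\text{over }\|w\|\le1,\ f\in\mathcal F^K.$$

**Theorem 5.** *Under these assumptions, for every $\lambda>0$,*
$$E\,R(\widehat w,\widehat f)\le\min_{\|w\|\le1}R(w,g)+2\sqrt{\frac KN}+C\Big(\lambda+\frac K\lambda\Big)\frac{\log(e|\mathcal F|)}N.$$

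The proof is in Appendix E. The class of representations has entropy $K\log|\mathcal F|$. With $\lambda=\sqrt K$, a sample size $N\gg K+\sqrt K\log|\mathcal F|$ suffices to match the best predictor $w^\top g$ with $\|w\|\le1$.

## 5. CONCLUDING REMARKS

Under the conditions of Corollary 1, the best $K$ linear auxiliary tasks are worth a factor $\sqrt K$ in sample size, up to logarithms. The gain does not require a rank-deficient coefficient matrix, but it can be lost through a poor choice of weight.

Several questions remain. First, our estimators solve nonconvex problems, and we give no efficient algorithm for unknown loadings. Second, we do not know whether the term $dK$ in Theorem 1, which leads to the condition $r\ge K^{3/2}$, can be reduced. Third, the logarithmic factors are not sharp, and Theorem 3 does not cover general nonlinear auxiliary tasks.

## APPENDIX A. PROOF OF THEOREM 1

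Let $\mathcal E$ have rows $\varepsilon_i^\top$. We use two consequences of (C1).

The first is the matrix deviation inequality (Liaw et al., 2017). For a subset $\mathcal T$ of the unit ball, let $\gamma(\mathcal T)=E\sup_{v\in\mathcal T}|g^\top\Sigma_{xx}^{1/2}v|$, where $g$ is standard normal. With probability at least $1-2e^{-x}$,
$$\sup_{v\in\mathcal T}\Big|\|Xv\|-\sqrt N\|\Sigma_{xx}^{1/2}v\|\Big|\le C\{\gamma(\mathcal T)+\sqrt x\}.\tag{A.1}$$

The second is the Hanson–Wright inequality (Rudelson and Vershynin, 2013), applied to the $Np$ coordinates of the $Z_i$. For a fixed nonzero matrix $M$,
$$P\big\{\|XM\|_F^2\le N\|M\|_F^2/(2\tau)\big\}\le2\exp\big(-cN\|M\|_F^2/\|M\|_{\rm op}^2\big).\tag{A.2}$$

**Lemma 1.** *Let $A'$ be $m$-spread, and let each column of $T\in\mathbb R^{p\times d}$ have at most $2r$ nonzero entries. Then for every unit vector $u$,*
$$\|TA'u\|_1\le(1+\tau)\sqrt{2s/m}\,\|TA'\|_F.$$

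*Proof.* Write $T=T_1+T_2$, where $T_1$ keeps the rows with more than $m$ nonzero entries. There are at most $2s/m$ such rows, so $\|T_1A'u\|_1\le\sqrt{2s/m}\,\|TA'\|_F$.

The spread condition applies to every row of $T_2$ and gives $\|T_2\|_F\le\sqrt{d/m}\,\|TA'\|_F$. If $t_l$ denotes column $l$ of $T_2$, then
$$\|T_2A'u\|_1\le\sum_l|(A'u)_l|\sqrt{2r}\,\|t_l\|\le\tau\sqrt{2r}\,\|T_2\|_F.\qquad∎$$

Below, the constant in $N\ge ChL$ is chosen last. The other constants are chosen so that the failure probabilities sum to at most $1/N$.

**Step 1 (Discretization).** Let $\eta=e^{-10L}$. Take $\eta$-nets $\mathcal S_\eta\subset\mathcal S$ and $\mathcal A_\eta\subset\mathcal A$ in the Frobenius norm, with $\log|\mathcal S_\eta|\le CsL$ and $\log|\mathcal A_\eta|\le CdKL$. The deterministic set
$$\mathcal D=\{S'A'-B:S'\in\mathcal S_\eta,\ A'\in\mathcal A_\eta\}$$
satisfies $\log|\mathcal D|\le C\lambda hL$. By Markov's inequality, we may assume $\|X\|_F\le e^{3L}$ and $\|\mathcal E\|_F\le\sigma e^{3L}$. For a unit vector $u$, define the norm
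$$\|\Delta\|_u=(\|\Delta\|_F^2+\lambda\|\Delta u\|^2)^{1/2}.$$

**Step 2 (One direction has small complexity).** Fix $u$. For $A'\in\mathcal A_\eta$, let $\Delta_{A'}$ minimize $\|\cdot\|_u$ over $\{S'A'-B:S'\in\mathcal S_\eta\}$. Let $V_u$ consist of the vectors $\sqrt\lambda\,\Delta_{A'}u/\|\Delta_{A'}\|_u$, with $0/0=0$. These vectors have norm at most one, and $\log|V_u|\le ChL$.

Let $\Delta=S'A'-B\in\mathcal D$. Then $\|\Delta_{A'}\|_u\le\|\Delta\|_u$. Also $\Delta-\Delta_{A'}=TA'$, with $T$ as in Lemma 1 and $\|TA'\|_F\le2\|\Delta\|_u$. Since $\lambda s/m\le h$, Lemma 1 gives
$$\sqrt\lambda\,\Delta u\in\|\Delta\|_u\,\mathcal T_u,\tag{A.3}$$
where $\mathcal T_u$ is the intersection of the unit ball with
$$\{v:\|v\|_1\le C\sqrt h\}+\operatorname{conv}(\pm V_u).$$
The Gaussian maximal inequality gives $\gamma(\mathcal T_u)\le C\sqrt{hL}$.

**Step 3 (Lower isometry).** Apply (A.1) to $\mathcal T_u$ with $x=ChL$, for each $u$ in an $\eta$-net of the unit sphere. The net has at most $e^{CKL}$ points. For these $u$ and all $\Delta\in\mathcal D$, (A.3) gives
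$$\|X\Delta u\|\ge\sqrt{N/\tau}\,\|\Delta u\|-C\sqrt{hL}\,\big(\|\Delta u\|+\|\Delta\|_F/\sqrt\lambda\big).$$
Moving $u$ by $\eta$ changes $\|X\Delta u\|$ by at most $e^{-7L}\|\Delta\|_F$. As $N\ge ChL$, we obtain for all unit vectors $u$ and all $\Delta\in\mathcal D$
$$\sqrt{\tau/N}\,\|X\Delta u\|\ge\frac12\|\Delta u\|-\frac{\|\Delta\|_F}{4\sqrt\lambda}.\tag{A.4}$$

We claim that $\|X\Delta\|_F^2\ge cN\|\Delta\|_F^2$ on $\mathcal D$. Call a right singular vector $u_j$ of $\Delta$ *large* if $\|\Delta u_j\|\ge\|\Delta\|_F/\sqrt\lambda$. For large $u_j$, (A.4) gives $\|X\Delta u_j\|^2\ge N\|\Delta u_j\|^2/(16\tau)$. This proves the claim if the large vectors carry at least half of $\|\Delta\|_F^2$.

Otherwise, let $M=\sum_j\Delta u_ju_j^\top$, summed over the remaining vectors. Then $\|M\|_F^2\ge\|\Delta\|_F^2/2$ and $\|M\|_{\rm op}^2\le\|\Delta\|_F^2/\lambda$. Since $\|X\Delta\|_F\ge\|XM\|_F$, (A.2) shows that the claim fails for this $\Delta$ with probability at most $2e^{-cN\lambda}$. A union bound over $\mathcal D$ proves the claim, because $\log|\mathcal D|\le C\lambda hL$.

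Combining the claim with (A.4) at $u=e_0$ gives
$$\sqrt N\,\|\Delta\|_{e_0}\le C\|X\Delta\|_{e_0}\qquad\text{for all }\Delta\in\mathcal D.\tag{A.5}$$

**Step 4 (Noise).** Given $X$, Condition (C2) and a union bound give
$$|\langle\mathcal E,X\Delta\rangle|\le C\sigma\sqrt{\lambda hL}\,\|X\Delta\|_F\qquad\text{for all }\Delta\in\mathcal D.$$
For fixed $\|v\|\le1$, the variable $\langle\mathcal Ee_0,Xv\rangle$ is a sum of $N$ independent centered variables with subexponential norm at most $C\sigma$. By Bernstein's inequality, its absolute value is at most $C\sigma\sqrt{Nx}$ with probability at least $1-2e^{-x}$, for $x\le N$. Use $x=CL$ for the $p$ coordinate vectors, and $x=ChL$ for the elements of $V_{e_0}$. The supremum over $\mathcal T_{e_0}$ is then at most $C\sigma\sqrt{NhL}$. By (A.3) and (A.5),
$$|\langle\mathcal E,X\Delta\rangle|+\lambda|\langle\mathcal Ee_0,X\Delta e_0\rangle|\le C\sigma\sqrt{\lambda hL}\,\|X\Delta\|_{e_0}\qquad\text{for all }\Delta\in\mathcal D.\tag{A.6}$$

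**Step 5 (Conclusion).** Let $\widehat\Delta=\widehat B-B$. Optimality in (2.1) and strong convexity give
$$\tfrac12\big\{\|X\widehat\Delta\|_F^2+(\lambda-1)\|X\widehat\Delta e_0\|^2\big\}\le\langle\mathcal E,X\widehat\Delta\rangle+(\lambda-1)\langle\mathcal Ee_0,X\widehat\Delta e_0\rangle.$$
The left side is at least $\|X\widehat\Delta\|_{e_0}^2/4$.

Choose $\Delta\in\mathcal D$ with $\|\Delta-\widehat\Delta\|_F\le(\tau+\sqrt d)\eta$, and put $z=\|X\Delta\|_{e_0}$. Replacing $\widehat\Delta$ by $\Delta$ changes $\|X\widehat\Delta\|_{e_0}$ by at most one and the right side by at most $\sigma$. Hence (A.6) yields
$$(z-1)_+^2\le C\sigma\sqrt{\lambda hL}\,z+4\sigma,$$
so that $z^2\le C\sigma^2\lambda hL$. By (A.5), $\|\widehat\Delta\|_{e_0}^2\le C\sigma^2\lambda hL/N$. Dividing by $\lambda$ proves the theorem. ∎

## APPENDIX B. PROOF OF THEOREM 2

**Step 1 (A good event).** We work with the first half of the sample. For a set $\Omega$ of at most $r$ features, let $U_\Omega=\operatorname{col}(B)+\mathbb R^\Omega$. This space has dimension at most $d+r$, and $d\le K+1$. Let $\mathcal K$ be the convex hull of the unit balls of all the $U_\Omega$, so that $\gamma(\mathcal K)\le C\sqrt D$.

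With probability at least $1-1/(2N)$, the following two statements hold:
$$\|\mathcal E^\top Xv\|\le C\sigma\sqrt D\,\|Xv\|\quad\text{for all }\Omega\text{ and }v\in U_\Omega,\tag{B.1}$$
$$\sqrt N\|v\|\le C\|Xv\|+Cb\sqrt D\quad\text{for all }b\ge0\text{ and }v\in b\mathcal K.\tag{B.2}$$
For (B.1), condition on $X$ and apply (C2) on $1/4$-nets of the unit spheres of $XU_\Omega$ and $\mathbb R^{K+1}$, with a union bound over $\Omega$. Statement (B.2) is (A.1) for $\mathcal K$. Since $N\ge CD$, it implies $\sqrt N\|v\|\le C\|Xv\|$ on every $U_\Omega$.

**Step 2 (Decomposition).** Let $B'=S'A'$ be a candidate. Put $\Delta=B'-B$ and $z=\|X\Delta\|_F$. Let $\alpha$ be the smallest singular value of $A'$, and define
$$T=\alpha\Delta A'^+,\qquad H=A'/\alpha,\qquad G=\Delta(I-A'^+A').$$
Then $\Delta=TH+G$, $\|H\|_{\rm op}\le\tau$, $\|XT\|_F\le z$ and $\|XG\|_F\le z$. Each column of $T=\alpha S'-\alpha BA'^+$ lies in some $U_\Omega$. The columns of $G=-B(I-A'^+A')$ lie in $\operatorname{col}(B)$. Applying Step 1 column by column gives
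$$\|\mathcal E^\top X\Delta\|_F\le C\sigma\sqrt D\,z,\qquad\|T\|_F+\|G\|_F\le Cz/\sqrt N.\tag{B.3}$$
For a unit vector $u$, the Cauchy–Schwarz inequality shows that $\Delta u=THu+Gu$ lies in $(\tau\|T\|_F+\|G\|_F)\mathcal K$. By (B.2),
$$\|\Delta u\|^2\le C\|X\Delta u\|^2/N+CDz^2/N^2.\tag{B.4}$$

**Step 3 (Operator norm).** The matrix $\Delta$ has rank at most $2d$, so $|\operatorname{tr}(\mathcal E^\top X\Delta)|\le\sqrt{2d}\,\|\mathcal E^\top X\Delta\|_F$. Expanding the squares and using (B.3) gives
$$\mathcal L_u(B')-\mathcal L_u(B)\ge z^2+\sqrt d\|X\Delta u\|^2-C\sigma\sqrt{dD}\,z\ge\frac{z^2}2+\sqrt d\|X\Delta u\|^2-C\sigma^2dD.$$
This holds for every $B'$ and $u$. Hence $\Psi(\widetilde B)\le\Psi(B)\le C\sigma^2dD$. Taking $B'=\widetilde B$, we obtain $z^2\le C\sigma^2dD$ and $\|X\Delta u\|^2\le C\sigma^2\sqrt d\,D$ for all $u$. Now (B.4) proves the first assertion.

**Step 4 (The primary task).** Condition on the first half, and let $X$ and $\mathcal E$ refer to the second. Let $\Pi$ be the projection onto $\operatorname{col}(X\widetilde B)$. By (A.1) and (C2), with probability at least $1-1/(2N)$, we have $\|Xv\|\asymp\sqrt N\|v\|$ on $\operatorname{col}(\widetilde B)+\mathbb R\beta^{(0)}$ and $\|\Pi\mathcal Ee_0\|^2\le C\sigma^2dL$.

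For every $w$ with $Bw=\beta^{(0)}$, the least squares fit satisfies
$$\|X(\widetilde B\widetilde w-\beta^{(0)})\|\le\|X(\widetilde B-B)w\|+\|\Pi\mathcal Ee_0\|.$$
Choosing $w$ of minimal norm proves the second assertion. ∎

## APPENDIX C. PROOF OF THEOREM 3

We show that sparse random attributes can imitate a dense signal of rank one. Such a signal enters all the tasks through only $N$ linear measurements. The imitation uses moment matching, as in Lepski et al. (1999) and Cai and Low (2011). A related square-root threshold governs the estimation of the sum of a sparse vector (Collier et al., 2017).

Let $J=\lceil\log_2(100s^2)\rceil$ and $\kappa=\|A\|_{\rm op}$, so that $1\le\kappa\le\sqrt{2K}$. After changing signs, $a_0=d^{-1/2}\mathbf 1$. Let $A_l^\top$ be row $l$ of $A$, and put $\mathcal I=\{l:\|A_l\|^2\le4K/d\}$. Since $\|A\|_F^2\le2K$, we have $|\mathcal I|\ge d/2$.

**Lemma 2.** *Let $0<\pi\le1$ and $\delta=\pi/(2J)$. There is a probability measure $Q$ on $[-1,1]$ with $Q(\{-\delta\})\ge1-\pi$ whose odd moments up to order $J$ vanish.*

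*Proof.* A polynomial $\phi$ of degree at most $J$ satisfies Bernstein's inequality $|\phi'(x)|\le J(1-x^2)^{-1/2}\max_{[-1,1]}|\phi|$. For odd $\phi$, this gives $|\phi(\delta)|\le\pi\max_{[-1,1]}|\phi|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $\pi$, with $\int\phi\,d\nu=\phi(\delta)$ for all such odd $\phi$.

Replace $\nu=\nu^+-\nu^-$ by the sum of $\nu^+$ and the reflection of $\nu^-$. The new measure is positive and gives the same integrals of odd functions. Add a unit mass at $-\delta$ and normalize. ∎

**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose that an integer $n\ge50$ and a number $t>0$ satisfy*
$$\text{(a) }n\le\frac{c_0s}{J^2},\quad\text{(b) }nt^2\le\frac14,\quad\text{(c) }nt\le\frac{c_0s}{J\sqrt{NK}},\quad\text{(d) }N\log(1+2nt^2\kappa^2)\le\frac n{50}.$$
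*Then the conclusion of Theorem 3 holds with the lower bound $nt^2/16$.*

*Proof.* Put
$$\pi=\frac r{6n},\qquad\delta=\frac\pi{2J},\qquad\mu=\frac{t\sqrt d}{\delta|\mathcal I|}\le\frac{24Jnt}{r\sqrt d}.$$
Let $\theta$ be uniform on $\{\pm1\}^n$, padded with zeros to a vector in $\mathbb R^p$. If $n>r$, let the $\xi_{jl}$ be independent draws from $Q$, independent of $\theta$. If $n\le r$, put $\xi_{jl}=0$. For $j\le n$ and $l\in\mathcal I$, define
$$S_{jl}=\mu(\theta_j\delta+\theta_j\xi_{jl}),\qquad S^*_{jl}=\mu(\theta_j\delta+\xi_{jl}).$$
All other entries are zero. Let $Y=XSA+\mathcal E$ and $Y^*=XS^*A+\mathcal E$.

If $n\le r$, then $S=S^*\in\mathcal S$ and $Sa_0=t\theta$, so the conclusions of Steps 1 and 2 are immediate. In those steps we assume $n>r$.

**Step 1 (The prior lies in the model).** Each entry of $S$ is nonzero with probability at most $\pi$. By Chernoff's bound, some column has more than $r$ nonzero entries with probability at most $d2^{-r}\le0.01$. Otherwise, (a) and (b) bound every column norm by $2\mu\sqrt r\le24\sqrt{c_0}\le1$.

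Since $E\xi_{jl}=0$ and $E\xi_{jl}^2\le2\pi$,
$$E\|Sa_0-t\theta\|^2\le nt^2\frac{2\pi}{\delta^2|\mathcal I|}\le96c_0\,nt^2.$$
For small $c_0$, we therefore have with probability at least $0.98$
$$S\in\mathcal S,\qquad\|Sa_0-t\theta\|\le t\sqrt n/4,\qquad\|Sa_0\|\le1.\tag{C.1}$$

**Step 2 (The two experiments are close).** With probability at least $0.99$, the first $n$ columns $x_j$ of $X$ satisfy $\|x_j\|^2\le5NJ$. Condition on such an $X$ and on $\theta$. Pass from $S$ to $S^*$ one entry at a time.

Given the other entries, the response matrix is a fixed matrix plus $\pm\mu\xi_{jl}x_jA_l^\top+\mathcal E$. One replacement thus changes its law, in total variation, by at most the distance between $R\xi+g$ and $-R\xi+g$. Here $\xi\sim Q$, the variable $g$ is independent standard normal, and by (c)
$$R^2=\mu^2\|x_j\|^2\|A_l\|^2\le11520\,c_0^2J\le J/(4e).$$
Let $f_\pm$ be the two densities and $\varphi$ the standard normal density. The identity $\int\varphi(x-a)\varphi(x-b)/\varphi(x)\,dx=e^{ab}$ and Lemma 2 give
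$$\Big(\int|f_+-f_-|\Big)^2\le\int\frac{(f_+-f_-)^2}\varphi=\sum_{i\ge0}\frac{\{E(R\xi)^i-E(-R\xi)^i\}^2}{i!}\le4\sum_{i>J}\frac{R^{2i}}{i!}\le4\cdot4^{-J}.$$
Each replacement costs at most $2^{-J}$, and there are at most $s^2$ replacements. Hence the laws of $(\theta,X,Y)$ and $(\theta,X,Y^*)$ differ by at most $0.02$ in total variation.

**Step 3 (The second experiment is uninformative).** Given $X$ and the $\xi_{jl}$, the matrix $Y^*$ is a known shift of $X\theta b^\top+\mathcal E$. Here $b=\mu\delta\sum_{l\in\mathcal I}A_l$, and $\|b\|^2\le2t^2\kappa^2$. Projecting the rows onto $b$ leaves $N$ scalar Gaussian channels. The Gaussian entropy bound, Jensen's inequality and (d) bound the mutual information by
$$I(\theta;X,Y^*)\le\frac N2\log(1+n\|b\|^2)\le\frac n{100}.$$
A Hamming ball of radius $n/4$ has probability at most $e^{-n/8}$. By Fano's inequality, an estimator of $\theta$ from $(X,Y^*)$ makes at most $n/4$ errors with probability at most
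$$\frac{n/100+\log2}{n/8}\le0.2.$$

Apply this to the signs of the first $n$ coordinates of $\check\beta$, and use Step 2. With the data $(X,Y)$, we get $\|\check\beta-t\theta\|\ge t\sqrt n/2$ with probability at least $0.78$. So with probability at least $0.76$, both (C.1) and $\|\check\beta-Sa_0\|\ge t\sqrt n/4$ hold. Some realization of $S$ therefore has the required property. ∎

To prove Theorem 3, we make two choices of $(n,t)$. First take
$$t=\frac1{20\kappa\sqrt N},\qquad n=\Big\lfloor\min\Big\{\frac{c_0s\kappa}{J^2\sqrt{2K}},\,100N\kappa^2\Big\}\Big\rfloor.$$
The assumptions on $K$ and $r$ give $n\ge50$, and (a)–(d) hold. The resulting lower bound is at least $c\min\{1,\rho_0/\kappa\}$.

Next take $n=\lceil50N\log(K+2)\rceil\le CNJ$, and let $t$ be the largest value allowed by (b) and (c). Then (d) holds, since $2nt^2\kappa^2\le K$. If (a) holds, Lemma 3 gives the lower bound
$$c\min\{1,s^2/(J^3N^2K)\}\ge c'\min\{1,\rho_0^2\}.$$
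If (a) fails, then $N\ge cs/J^3$. In that case $\rho_0\le C/\kappa$, and the first choice already suffices. ∎

## APPENDIX D. PROOF OF THEOREM 4

Put $T^*=\sqrt NS$. Multiplying the responses by $X^\top/\sqrt N$ gives $z=T^*a_0+g$ and $Z=T^*+G$, where $g$ and $G$ have independent standard normal entries. The matrix $\widehat T=\sqrt N\widehat S$ minimizes
$$F(T)=\lambda\|z-Ta_0\|^2+\|Z-T\|_F^2$$
over matrices with $r$-sparse columns of norm at most $\sqrt N$. For both choices of $T^*$ below, $EF(0)\le CpK$. Since $F(T)\le F(0)$ implies $\|T\|_F^2\le4F(0)$, the norm constraint is inactive with probability at least $0.99$. We may thus ignore it.

**Case (a).** Let $k=\lceil K/\lambda\rceil$. Let $T^*$ consist of $\lfloor K/k\rfloor$ blocks of ones, each of size $r\times k$, in disjoint rows and columns. Then $s/(2\lambda)\le\|T^*a_0\|^2\le2s/\lambda$. It suffices to show that $\widehat T$ vanishes on the nonzero rows of $T^*$.

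Let $j$ be such a row, and let $\Omega$ be the support of row $j$ of $\widehat T$. For $l\in\Omega$, the normal equations give
$$\widehat T_{jl}=Z_{jl}+\frac\lambda{\sqrt K}\cdot\frac{z_j-K^{-1/2}\sum_{l'\in\Omega}Z_{jl'}}{1+\lambda|\Omega|/K}.$$
Hence $|\widehat T_{jl}|\le2\max_{l'}|Z_{jl'}|+2+|g_j|$. Deleting this entry increases $F$ by $(1+\lambda/K)\widehat T_{jl}^2$. With probability at least $0.99$, this increase is at most $C_1\log s$ for all such entries, where $C_1$ is an absolute constant.

Now let $j'$ be a row on which both $T^*$ and $\widehat T$ vanish. Inserting the best value at position $(j',l)$ decreases $F$ by
$$(G_{j'l}+\lambda K^{-1/2}g_{j'})^2/(1+\lambda/K).$$
For fixed $l$, the variables in the numerator are squares of independent normal variables with variance at least one. If $p\ge s^C$, then with probability at least $0.99$, for every $l$, the displayed quantity exceeds $C_1\log s$ on more than $s$ of the zero rows of $T^*$. As $\widehat T$ has at most $s$ nonzero rows, one of these rows is free. Moving the entry there would decrease $F$, so $\Omega$ is empty.

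**Case (b).** Let $T^*=0$. Let $\Gamma$ be the sum, over the columns of $G$, of the $r$ largest squared entries. With probability at least $0.98$, we have $\Gamma\le C_1s\log K$ and $\|g\|^2\ge r\lambda/4$. The assumption on $\lambda$ then gives $\lambda\|g\|^2\ge20\Gamma$. Every feasible $T$ satisfies $2|\langle G,T\rangle|\le\Gamma+\|T\|_F^2$.

Put $k=\lfloor K/\lfloor\lambda\rfloor\rfloor$. Let $T$ consist of $\lfloor\lambda\rfloor$ blocks of size $r\times k$ in disjoint rows and columns, with entries $g_j\sqrt K/(5k)$ in row $j$. Then $Ta_0=g/5$ and $\|T\|_F^2\le2\lambda\|g\|^2/25$. Therefore
$$\lambda\|g\|^2/5-\Gamma\le F(0)-F(T)\le F(0)-F(\widehat T)\le2\lambda\|g\|\,\|\widehat Ta_0\|+\Gamma.$$
It follows that $\|\widehat Ta_0\|^2\ge\|g\|^2/400\ge c\lambda s/K$. ∎

## APPENDIX E. PROOF OF THEOREM 5

Put $\epsilon^2=\log(e|\mathcal F|)/N$ and $\Delta(f)^2=\sum_k\|f_k-g_k\|_{L_2}^2$. The excess squared loss of $f_k$ on task $k$ is bounded by $4$. It has mean $\|f_k-g_k\|_{L_2}^2$, and its variance is at most $16$ times this mean. Apply Bernstein's inequality and a union bound over $\mathcal F$ to each task. The total empirical excess auxiliary loss is then at least $\Delta(f)^2/2-\xi$ for all $f$, where $E\xi\le CK\epsilon^2$.

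Let $w$ minimize $R(\cdot,g)$ over the unit ball. Optimality of $(\widehat w,\widehat f)$ gives
$$\lambda R(\widehat w,\widehat f)\le\lambda\widehat R(w,g)+\xi+\sup_{\|v\|\le1,\,f}\big\{\lambda(R-\widehat R)(v,f)-\Delta(f)^2/2\big\}.\tag{E.1}$$

Let $\zeta_i$ be independent random signs, and put $\mathcal R_Nf=N^{-1}\sum_i\zeta_if(X_i)$. The contraction inequality with an offset (Meir and Zhang, 2003) states that
$$E\sup_t\Big\{b(t)+\sum_i\zeta_i\phi_i(x_i(t))\Big\}\le E\sup_t\Big\{b(t)+\sum_i\zeta_ix_i(t)\Big\}$$
for real functions $b$ and $x_i$ and 1-Lipschitz functions $\phi_i$. After symmetrization, it bounds the expected supremum in (E.1) by
$$E\sup_f\big\{2\lambda\|\mathcal R_Nf\|-\Delta(f)^2/2\big\}.\tag{E.2}$$

Define
$$\omega=\max_{\phi,\psi\in\mathcal F}\frac{|\mathcal R_N(\phi-\psi)|}{\|\phi-\psi\|_{L_2}+\epsilon}.$$
Bernstein's inequality and a union bound give $P\{\omega>C\epsilon(1+x)\}\le2e^{-x}$, so $E\omega^2\le C\epsilon^2$. Moreover,
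$$\|\mathcal R_Nf\|\le\|\mathcal R_Ng\|+\omega\{\Delta(f)+\sqrt K\epsilon\},\qquad E\|\mathcal R_Ng\|\le\sqrt{K/N}.$$
Maximizing over $\Delta(f)$ bounds (E.2) by $2\lambda\sqrt{K/N}+C(\lambda^2+\lambda\sqrt K)\epsilon^2$. Take expectations in (E.1), divide by $\lambda$, and use $2\sqrt K\le\lambda+K/\lambda$. ∎
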